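# Geometric Loss of Convergence Rate in Distributed RISE-based Target Tracking on Directed Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-hop Robust Integral of the Sign of the Error (RISE) controller of Nino, Patil, Edwards, and Dixon is analyzed for $N\ge3$ double integrators, each sensing only its predecessor. Suppose that an error bound $\|z(t)\|\le C\|z(0)\|^{\alpha}\mathrm e^{-\lambda t}$ holds for all small initial errors and all small $C^2$ disturbances. It is shown that, for any positive gains $k_1,\dots,k_4$ and however large $C$ is,
$$\alpha\le(2/3)^{N-2},\qquad \lambda\le\tfrac13(k_2+k_3)(2/3)^{N-2}.$$
The base $2/3$ is exact, since gains independent of $N$ achieve $\alpha$ and $\lambda$ of order $(2/3)^N$. If each agent also senses its successor with any weight in $(0,1/4]$, the same gains achieve $\alpha=1/2$ and a rate independent of $N$ and of the weight, with $C$ depending on both. The slow solutions are built from a chain of resonances in which each agent pumps energy into the next.

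## I. Introduction

RISE feedback rejects smooth bounded disturbances with a continuous input [1], and does so exponentially [2]. It was applied to leader-follower networks in [3] using two-hop communication. Nino, Patil, Edwards, and Dixon [4] removed the second hop by placing the graph interaction matrix in the Lyapunov function. For undirected graphs, they bound small errors by a multiple of $\|z(0)\|^{1/2}\mathrm e^{-\lambda t}$.

Their argument needs a symmetric interaction matrix, whereas sensing is often one-way. The simplest one-way network is the directed path, on which the closed loop is a cascade of exponentially convergent subsystems. With identical stable linear followers, such a cascade is block triangular, so its decay rate does not depend on its length. Length affects only the constant in the estimate. The growth of such constants is the subject of string instability results, both for linear controllers [5], [6] and for general sampled controllers [7]. One might therefore expect the result in [4] to extend to directed paths with only a larger constant.

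The closest work on RISE cascades is the output feedback design of Patil [8]. There, a RISE observer error perturbs the argument of the controller's signum function, and exponential convergence is recovered for the two coupled stages. That work does not consider longer cascades or limits on the rate.

This paper shows that long RISE cascades behave unlike linear ones. Near the origin, the filtered error of agent $i$ oscillates with some half-period $\tau_i$, and its height and energy are of order $\tau_i^2$. Damping removes energy of order $\tau_i^3$ per half-period. The predecessor displaces the switching surface, which can add energy of order $\tau_{i-1}^2$ per switch. These effects balance when $\tau_i\approx\tau_{i-1}^{2/3}$. The difficulty is to keep the phases favorable along the whole path at once, using disturbances that are arbitrarily small.

For disturbed double integrators, three results are proved.

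1. For all gains, both the worst-case rate and the exponent of the initial error decay geometrically with the length of the directed path (Theorem 1). In particular, a prescribed rate requires exponentially large gains.
2. The base $2/3$ of this decay is exact (Theorem 2(b)).
3. Arbitrarily weak backward links remove the decay (Theorem 2(a)).

The construction draws on Fermi acceleration [9], phase-locked acceleration in the synchrotron [10], sub- and supersolutions of monotone recurrences [11], and the steering of chaotic motion by small inputs [12]. The positive results adapt the Lyapunov functions of [2] and [4], but no theorem from those papers is used.

## II. Preliminaries

### A. Notation

Let $\operatorname{sat}_a(x)\triangleq\max\{-a,\min\{a,x\}\}$. The representative of $x$ modulo $2$ in $[-1,1)$ is denoted by $[x]$. For a vector function $d$, $\|d\|_{C^2}$ is the supremum of $|d_i|,|\dot d_i|,|\ddot d_i|$ over all $i$ and $t\ge0$. The parabolic wave $Q$ is defined by
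$$Q(\theta)\triangleq\tfrac12\theta(1-\theta)\quad(0\le\theta\le1),\qquad Q(\theta+1)=-Q(\theta).$$
It is odd and $C^1$, maps $[-\frac12,\frac12]$ onto $[-\frac18,\frac18]$, and satisfies $Q''=-\operatorname{sgn}(Q)$ almost everywhere (a.e.).

### B. Nonsmooth Analysis

Solutions are understood in the sense of Filippov. Thus $\operatorname{sgn}(x(t))$ is replaced by a measurable $\varsigma(t)\in[-1,1]$ that equals the sign of $x(t)$ whenever $x(t)\ne0$. An absolutely continuous function has zero derivative a.e. on its zero set, so $\frac{d}{dt}|x|=\varsigma\dot x$ a.e. for every such $\varsigma$. The solutions constructed in Section IV switch only at isolated times and do not slide.

The Poincaré–Miranda theorem [13] is also used. It states that a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $l$, its $l$th component is positive on one face normal to the $l$th axis and negative on the opposite face.

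### C. Algebraic Graph Theory

In the graph $\mathcal G_\kappa$, $0\le\kappa\le\frac14$, only agent 1 senses the target. Each agent senses its predecessor with weight $1$ and its successor with weight $\kappa$. The pinning matrix is $B=\operatorname{diag}(b_i)=\operatorname{diag}(1,0,\dots,0)$, and the interaction matrix $\mathcal H$ acts by
$$(\mathcal Hx)_i=(x_i-x_{i-1})+\kappa(x_i-x_{i+1}),\qquad x_0\triangleq0,\quad x_{N+1}\triangleq x_N.$$
The graph $\mathcal G_0$ is the directed path.

For $\kappa>0$, $\mathcal H$ is self-adjoint for $\langle x,y\rangle_\kappa\triangleq\sum_i\kappa^ix_iy_i$. Its symmetrized form has off-diagonal entries $-\sqrt\kappa$, so Gershgorin's theorem bounds its eigenvalues below by $(1-\sqrt\kappa)^2\ge\frac14$. Uniform bounds of this kind are well known for asymmetric platoons [6].

## III. Problem Formulation

### A. System Dynamics

The agents are scalar double integrators $\ddot q_i=u_i+d_i(t)$, which are the simplest plants allowed in [4]. Let $q_0$ be the target position, $e_i\triangleq q_0-q_i$, and $\eta\triangleq\mathcal He$. The controller of [4] is
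$$\begin{aligned}u_i&=k_3\dot\eta_i+((k_1+k_2)k_3+1)\eta_i+(k_1+k_2)b_i\dot e_i+(1+k_1k_2)b_ie_i+\hat\nu_i,\\ \dot{\hat\nu}_i&=(k_1+(1+k_1k_2)k_3)\eta_i+k_4\operatorname{sgn}(\dot\eta_i+k_1\eta_i),\end{aligned}\tag{1}$$
with $k_1,\dots,k_4>0$. Define
$$r\triangleq\dot e+k_1e,\qquad p\triangleq\dot r+k_2r,\qquad z\triangleq(e,r,p),\qquad h_i\triangleq\dddot q_0-\dot d_i.$$
The state used in [4] is $(e,r,p+e)$, which has an equivalent norm. Differentiating (1) yields
$$\dot p=h-k_4\varsigma-k_3\mathcal H(p+e)-\mathcal Hr+\zeta,\tag{2}$$
where $\varsigma$ is a selection of $\operatorname{sgn}(\mathcal Hr)$ and $\zeta\triangleq(I-B)((k_1+k_2)\ddot e+k_1k_2\dot e)-B\dot e$. There is a constant $C_0$, depending only on $k_1$ and $k_2$, such that $|\zeta_i|\le C_0\|(e_i,r_i,p_i)\|$. An equivalent form of (2) is
$$\ddot r=h-k_4\varsigma-\big(k_3\mathcal H+k_2B-k_1(I-B)\big)\dot r-M_1r-M_0e,\tag{3}$$
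where $M_1\triangleq(1+k_2k_3)\mathcal H+B+k_1^2(I-B)$ and $M_0\triangleq k_3\mathcal H-k_1B-k_1^3(I-B)$. Conversely, each solution of (3) defines a closed-loop solution, with $\hat\nu$ recovered from the first line of (1).

### B. Control Objective

Fix $\chi_1,\chi_2>0$. An input $h\in C^1$ is *admissible* if $|h_i|\le\chi_1$ and $|\dot h_i|\le\chi_2$ for all $i$ and $t$. A pair $(\alpha,\lambda)$ of positive numbers is *achieved* if there is a constant $C$ such that
$$\|z(t)\|\le C\|z(0)\|^\alpha\mathrm e^{-\lambda t},\qquad t\ge0,\tag{4}$$
for all admissible $h$ and all solutions starting in some fixed neighborhood of the origin. The constant and the neighborhood may depend on $N$, the graph, and the gains. The objective is to determine how the achieved pairs depend on $N$.

## IV. Disturbance Design

In this section, the graph is $\mathcal G_0$, $N\ge3$, and $q_0\equiv0$. Dividing $z$ and $h$ by $k_4$ reduces the problem to $k_4=1$. Let $\mu\triangleq(k_2+k_3)/3$.

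### A. Desired Amplitudes

Fix $\frac23<\beta\le\gamma<1$. For small $\varepsilon>0$, define
$$\tau_2(t)\triangleq\varepsilon\mathrm e^{-\mu t},\qquad\tau_i(t)\triangleq\tau_2(t)^{(1-t)\gamma^{i-2}+t\beta^{i-2}}\quad(3\le i\le N).$$
Two cases are treated together.

- **Case A:** $\beta=\gamma$ and $t\in\mathcal I\triangleq[0,\infty)$.
- **Case B:** $\beta<\gamma$ and $t\in\mathcal I\triangleq[0,1]$.

The goal is to make agent $i\ge3$ oscillate with half-period close to $\tau_i$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ with $N,\beta,\gamma$, and the gains fixed. All such estimates are uniform in time and in all indices.

For $3\le i\le N$, define
$$m_i\triangleq\frac{\tau_i}{\tau_{i-1}},\qquad R_i\triangleq\frac{\tau_{i-1}^2}{\tau_i^3},\qquad\Omega_i\triangleq m_iR_i=\frac1{m_i\tau_i}=\sqrt{\frac{R_i}{\tau_i}},$$
and let $R_{N+1}\triangleq\log(1/\varepsilon)$. Then
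$$\frac{\log(1/\tau_2)}{m_i}=o(1),\qquad\frac{R_{i+1}}{R_i}=o(1),\qquad\frac{\dot\tau_i}{\tau_i}=O(R_{N+1}).\tag{5}$$
In Case A, this follows from $1/m_i=\tau_2^{(1-\beta)\beta^{i-3}}$ and $1/R_i=\tau_2^{(3\beta-2)\beta^{i-3}}$. In Case B, the exponents are convex combinations of these exponents for $\beta$ and for $\gamma$, so (5) holds as well.

By (5), $R_i\to\infty$, $\tau_i=o(m_i^{-2})$, and $\Omega_{i+1}=o(\Omega_i)$ for $i<N$. Moreover, over a time $O(1/\Omega_i)$, every $\tau_j$ changes by a factor
$$1+O(R_{N+1}/\Omega_i)=1+o(1/m_i).\tag{6}$$

### B. The First Two Agents

Introduce the fast time $\vartheta(t)\triangleq\int_0^t dt'/\tau_2(t')$, and denote $d/d\vartheta$ by a prime. As a function of $\vartheta\ge0$, $\tau_2$ equals $\tau(\vartheta)\triangleq(\varepsilon^{-1}+\mu\vartheta)^{-1}$. Set $\tau\triangleq\varepsilon$ for $\vartheta<0$. Any function $x=\tau_2^2X(\vartheta)$ satisfies
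$$\dot x=\tau X'-2\mu x,\qquad\ddot x+3\mu\dot x+2\mu^2x=X''.$$
Let $r_1\triangleq\tau_2^2Q(\vartheta)$, $r_2\triangleq\tau_2^2X(\vartheta)$, $e_1(0)=e_2(0)=0$, and
$$\begin{aligned}h_1&\triangleq(M_1r+M_0e)_1-2\mu^2r_1,\\ h_2&\triangleq(M_1r+M_0e)_2-2\mu^2r_2+2\mu\big((k_1+k_2)r_2+k_3r_1\big)+g(\vartheta).\end{aligned}\tag{7}$$
These expressions involve only agents 1 and 2. The first row of (3) then holds, and the second becomes
$$X''=-\operatorname{sgn}(X-Q)+\tau\big((k_1+k_2)X'+k_3Q'\big)+g.\tag{8}$$
The next lemma shows that a very small $g$ can prescribe the sign of $X$ at a chosen later time.

**Lemma 1.** *There is a constant $C_1$ such that, for all small $\varepsilon$, equation (8) with $g=0$ has solutions $X_j$, $j\in\mathbb Z$, with the following properties.*

*(i) Given $\vartheta_*$, a sign $\pm$, and three consecutive indices, one of these indices $j$ satisfies $\pm X_j\ge\frac14$ on $[\vartheta_*-0.05,\vartheta_*+0.05]$.*

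*(ii) Given $j$ and $\vartheta_*\ge0$, let $J\triangleq[\vartheta_*,\vartheta_*+C_1\log(1/\tau(\vartheta_*))]$. There is a smooth $g$, supported in $J$ and satisfying $|g|,|g'|\le\tau^2$, for which (8) has a solution equal to $X_j$ before $J$ and to $X_{j+1}$ after $J$.*

*All these solutions satisfy $|X|,|X'|\le C_1$ and cross $Q$ transversally.*

A passage from $X_j$ to $X_{j+1}$ as in (ii) is called a *transfer*.

*Proof.* **Reduction to a recurrence.** Consider candidate switching times $\vartheta_l=3l+\theta_l$, $l\in\mathbb Z$, with gaps in $[2.9,4]$. On the arc $[\vartheta_l,\vartheta_{l+1}]$, replace the signum in (8) by $(-1)^l$ and set $g=0$. Solve the resulting linear equation with $X=Q$ at both ends.

First suppose that $\tau\equiv0$. Then $(-1)^lX$ equals $\frac12(\vartheta-\vartheta_l)(\vartheta_{l+1}-\vartheta)$ plus the affine function with end values $Q(\theta_l)$ and $-Q(\theta_{l+1})$. The function $(-1)^l(X-Q)$ vanishes at both ends. Its second derivative is $0$ or $-2$, and equals $-2$ on a set of measure at least $1$. Hence it is at least a fixed positive multiple of the distance to the ends.

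Restoring $\tau$ changes $X$ by $O(\varepsilon)$ in $C^1$ and preserves the end values. The assumed sign is therefore correct for small $\varepsilon$, and the crossings are transversal. The arcs form a solution of (8) exactly when
$$F_l\triangleq2(-1)^l\big(X'(\vartheta_l^+)-X'(\vartheta_l^-)\big)=0\quad\text{for all }l.$$
For $\tau\equiv0$, $F_l=F(\theta_{l-1},\theta_l,\theta_{l+1})$, where
$$F(a,b,c)\triangleq a-2b+c-G(a,b)-G(b,c),\qquad G(a,b)\triangleq\frac{2Q(a)+2Q(b)}{3+b-a}.$$
The linear equation has continuous coefficients, and $Q$ is $C^1$. Therefore $F_l-F=O(\varepsilon)$ in $C^1$, uniformly in $l$. Since $|2Q'|\le1$ and $|Q|\le\frac18$, $F$ is increasing in $a$ and $c$ for the gaps considered.

**Existence.** Let $\overline\theta_l\triangleq0.05$ for $l\le0$ and $\overline\theta_l\triangleq2.05$ for $l\ge7$, with the intermediate values given below. The last two columns are rounded values of rational numbers.

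| $l$ | $\overline\theta_l$ | $G(\overline\theta_l,\overline\theta_{l+1})$ | $F(\overline\theta_{l-1},\overline\theta_l,\overline\theta_{l+1})$ |
|---|---|---|---|
| $\le-1$ | 0.050 | 0.03167 | −0.0633 |
| 0 | 0.050 | 0.05303 | −0.0007 |
| 1 | 0.134 | 0.10825 | −0.0013 |
| 2 | 0.378 | 0.10741 | −0.0007 |
| 3 | 0.837 | −0.02768 | −0.0007 |
| 4 | 1.375 | −0.12293 | −0.0014 |
| 5 | 1.761 | −0.07193 | −0.0021 |
| 6 | 1.950 | 0 | −0.0171 |
| 7 | 2.050 | 0.03167 | −0.1317 |
| $\ge8$ | 2.050 | 0.03167 | −0.0633 |

Thus $F<-0.0006$ along $\overline\theta$. Since $F(2-c,2-b,2-a)=-F(a,b,c)$, it follows that $F>0.0006$ along $\underline\theta_l\triangleq2-\overline\theta_{7-l}$. By inspection, $\underline\theta_l<\overline\theta_l$, and every sequence between the two has gaps in $[2.9,3.75]$.

By monotonicity, for small $\varepsilon$, $F_l$ is negative on the face $\theta_l=\overline\theta_l$ of this box and positive on the face $\theta_l=\underline\theta_l$. Fix the coordinates with $|l|>n$ and apply the Poincaré–Miranda theorem to the others. A diagonal limit as $n\to\infty$ gives a solution of the full recurrence in the box.

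The same argument applies to each translated box
$$2j+\underline\theta_{l-l_0}\le\theta_l\le2j+\overline\theta_{l-l_0},\tag{9}$$
and to each box $|\theta_l-2j|\le0.05$. Let $X_j$ be a solution obtained from the latter box.

**Property (i).** The arcs of $X_j$ have nominal centers $3l+2j+1.5$. When $l$ has fixed parity and $j$ takes three consecutive values, these centers form a progression with spacing $2$. Hence the given interval lies in an arc of the desired sign, at distance at least $0.4$ from its ends. On that interval,
$$(-1)^lX_j\ge\tfrac12(0.4)(2.5)-0.025-O(\varepsilon)>\tfrac14.$$

**Property (ii).** On $[2j-0.05,2j+0.05]$, $2Q'\ge0.9$ and $|2Q|\le0.05$. Direct differentiation then gives $0<\partial_aF_l,\partial_cF_l\le0.75$ and $\partial_bF_l\le-2.5$. Suppose that two solutions of the recurrence lie in this interval at $l-1$, $l$, and $l+1$. By the mean value theorem, their difference satisfies
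$$|\Delta_l|\le0.6\max\{|\Delta_{l-1}|,|\Delta_{l+1}|\}.$$
Consequently, the switching times of a solution $\widetilde X$ from (9) are within $0.6^{\,l_0-l}$ of those of $X_j$ for $l\le l_0$. They are within $0.6^{\,l-l_0-7}$ of those of $X_{j+1}$ for $l\ge l_0+7$.

Let $l_*$ index the first arc of $X_j$ that starts after $\vartheta_*$. Let $\Lambda$ be the least integer with $0.6^\Lambda\le\tau(\vartheta_*)^3$, and take $l_0=l_*+\Lambda$. On the middle unit interval of arc $l_*$, the difference $D\triangleq\widetilde X-X_j$ satisfies $D''=(k_1+k_2)\tau D'$ and is $O(\tau^3)$ in $C^2$.

Let $\Theta$ be a translate of a fixed smooth step that rises from $0$ to $1$ inside this interval. Then $X_j+\Theta D$ stays on the same side of $Q$ and solves (8) with
$$g=\Theta''D+2\Theta'D'-(k_1+k_2)\tau\Theta'D.$$
Follow $\widetilde X$ afterward, and pass to $X_{j+1}$ in the same way on arc $l_0+7+\Lambda$. Since $\tau$ changes by a factor $1+o(1)$ during this time, $|g|,|g'|=O(\tau^3)$. $\blacksquare$

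### C. The Remaining Agents

For $i\ge3$, set
$$e_i(0)=0,\qquad r_i(0)=r_2(0),\qquad\dot r_i(0)=\tau_i(0)/2.$$
Set $h_i\triangleq(M_0e)_i$ in Case A and $h_i\triangleq0$ in Case B. Agent 2 starts on $X_0$. The timing of its transfers is the only remaining freedom.

Define the amplitude $A_i\triangleq(4\dot r_i^2+8|r_i|)^{1/2}$, so that $A_i(0)=(1+o(1))\tau_i(0)$. Until Proposition 1, all statements concern an interval $[0,t^*]\subseteq\mathcal I$ on which
$$\tau_i/2\le A_i\le2\tau_i\qquad(3\le i\le N).\tag{10}$$
The estimates are uniform in $t^*$.

For a given agent $i\ge3$, let $0=t_0<t_1<\cdots$ be its *crossings*, that is, the zeros of $r_i-r_{i-1}$. Define
$$T_l\triangleq2|\dot r_i(t_l)|,\qquad y_l\triangleq(-1)^lr_{i-1}(t_l).$$
The number $y_l$ is called a *kick*. The frequency and phase of the agent are
$$\omega_i(t)\triangleq1/T_l,\qquad\phi_i(t)\triangleq l+(t-t_l)/T_l\qquad(t_l\le t<t_{l+1}).$$
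Both depend only on the past of the solution.

**Lemma 2.** *Under (10), whatever transfers are made, the crossings are transversal, $y_l=O(\tau_{i-1}^2)$, and*
$$A_i\omega_i=1+o(1),\qquad r_i=\omega_i^{-2}\big(Q(\phi_i)+o(1)\big),\tag{11}$$
$$t_{l+1}-t_l=T_l\big(1+O(m_i^{-2})\big),\tag{12}$$
$$\omega_i(t_{l+1})-\omega_i(t_l)=-4\omega_i(t_l)^3(y_l+y_{l+1})+o(R_i).\tag{13}$$
*In particular, at a crossing $\phi_i$ jumps by $O(m_i^{-2})$ and $\omega_i$ jumps by $O(R_i)$.*

*Proof.* By (10) and Lemma 1, $r_j=O(\tau_j^2)$ and $\dot r_j=O(\tau_j)$ for $j\ge2$. In Case B, $\tau_j(t')\le\mathrm e^\mu\tau_j(t)$ for $t'\le t$, so $e_j=O(\tau_j^2)$. In Case A, the terms of (3) containing $e$ are canceled by $h_i$. In both cases,
$$\ddot r_i=-\operatorname{sgn}(r_i-r_{i-1})+O(\tau_i).$$

At a crossing, $r_i=O(\tau_{i-1}^2)=o(\tau_i^2)$. Hence $T_l=(1+o(1))A_i$ and $\dot r_{i-1}=o(|\dot r_i|)$. The crossings are therefore transversal and alternate in direction.

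Between $t_l$ and $t_{l+1}$, the function $\rho\triangleq(-1)^lr_i$ satisfies
$$\ddot\rho=-1+O(\tau_i),\qquad\rho(t_l)=y_l,\qquad\dot\rho(t_l)=T_l/2,\qquad\rho\ge-O(\tau_{i-1}^2).$$
The arc therefore lasts at most $(1+o(1))T_l$, and along it
$$\rho=y_l+\tfrac12(t-t_l)(T_l-t+t_l)+O(\tau_i^3),\qquad4\dot\rho^2+8\rho=T_l^2+8y_l+O(\tau_i^3).$$
This proves (11). At $t_{l+1}$, $\rho=-y_{l+1}$ and $\dot\rho=-T_{l+1}/2$, so
$$T_{l+1}^2-T_l^2=8(y_l+y_{l+1})+O(\tau_i^3),\qquad t_{l+1}-t_l=\tfrac12(T_l+T_{l+1})+O(\tau_i^2).$$
Since $\tau_i^3=\tau_{i-1}^2/R_i=o(\tau_{i-1}^2)$, (12) and (13) follow. $\blacksquare$

### D. Steering Rule

By (13), the phase of an agent behaves like a double integrator driven by its kicks. The kicks are in turn set by the phase of its predecessor. The following rule passes requests from agent $N$ back to agent 2. It serves only to construct the disturbance, and the agents continue to run (1).

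For each $i\ge3$, divide time into consecutive *windows* $[s,s+W)$ with $W\triangleq20/\Omega_i(s)$, starting at $s=0$. Define the phase errors
$$\xi_N\triangleq\phi_N-\int_0^t\frac{dt'}{\tau_N(t')},\qquad\xi_{i-1}\triangleq\phi_{i-1}-n_i\phi_i-\psi_i\quad(4\le i\le N),$$
where $n_i$ and $\psi_i$ are constant on each window of agent $i$. The symbol $\dot\xi_i$ denotes the right derivative.

At the start $s$ of a window of agent $i$, compute
$$v\triangleq W\dot\xi_i(s),\quad\sigma\triangleq\xi_i(s)+\frac v2,\quad w\triangleq-\operatorname{sat}_3(v+[\sigma]),\quad\bar y\triangleq-\frac{w}{8\omega_i(s)^4W^2}.\tag{14}$$
If several windows start together, they are processed in decreasing order of $i$. The number $\bar y$ is the requested mean kick. By (10) and (11),
$$|\bar y|\le(0.015+o(1))\tau_{i-1}^2\le\tau_{i-1}^2/60.$$

**Requests of agents $i\ge4$.** Let $n_i$ be an odd integer nearest to $m_i(s)$. Choose $\psi_i\in[-\frac12,\frac12]$ such that
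$$Q(\psi_i)=\bar y\,n_i^2\omega_i(s)^2.\tag{15}$$
This is possible because the right side has magnitude at most $(4+o(1))/60<\frac18$.

**Requests of agent 3.** At each crossing $t_l$ of agent 3, let $S$ be the sum of $y_{l'}-\bar y$ over its crossings $t_{l'}\le t_l$ in the current window. Agent 2 immediately makes at most two transfers. By Lemma 1(i), they can be chosen so that, within $0.05$ of $\vartheta(t_l+T_l)$,
$$(-1)^{l+1}X\ge\tfrac14\ \text{ if }S\le0,\qquad(-1)^{l+1}X\le-\tfrac14\ \text{ if }S>0.$$
The transfers take time $O(\tau_2\log(1/\tau_2))=o(\tau_3)$, so they end before the next crossing.

The rule is causal. Under (10), its decision times do not accumulate, so it defines a solution.

**Lemma 3.** *Under (10), for each $3\le i\le N$, $\dot\xi_i=o(1/\tau_i)$. Moreover, for every $t$ in every window $[s,s+W)$ of agent $i$,*
$$\sum_{s\le t_l\le t}(y_l-\bar y)=o(m_i\tau_{i-1}^2).\tag{16}$$

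*Proof.* The proof is by induction on $i$. For $i=3$, (12) gives $t_{l+1}-t_l-T_l=O(\tau_2/m_3)=o(\tau_2)$. Hence $y_{l+1}$ has the selected sign, and $|y_{l+1}|\ge\tau_2^2/4>|\bar y|$. Each new term of $S$ is thus $O(\tau_2^2)$ and opposes the preceding sum. It follows that $S=O(\tau_2^2)$, which gives (16).

Now assume (16) for agent $i$. It will be shown that $\dot\xi_i=o(1/\tau_i)$ and, if $i<N$, that (16) holds for agent $i+1$.

**Step 1: Frequency response.** A window of any agent $j\ge3$ contains $O(m_j)$ of its crossings. By Lemma 2 alone, $\omega_j$ therefore varies on that window by
$$O(m_jR_j)=O(\Omega_j)=o(\omega_j).\tag{17}$$
Thus agent $i$ has $\omega_i(s)(t-s)+o(m_i)$ crossings in $[s,t]$. Summing (13) and using (16) and (14) yields
$$\omega_i(t)-\omega_i(s)=-8\omega_i(s)^4\bar y\,(t-s)+o(\Omega_i)=\frac{w(t-s)}{W^2}+o(\Omega_i).\tag{18}$$
The jumps of $\phi_i$ in the window total $O(1/m_i)$.

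**Step 2: The reference varies slowly.** An *epoch* is a window of agent $i+1$ if $i<N$, and the whole time interval if $i=N$. Consider the part of a window of agent $i$ that lies in one epoch. On this part, the slope of the reference $\phi_i-\xi_i$ varies by $o(\Omega_i)$, and the jumps of the reference total $o(1)$.

For $i=N$, this follows from (6). For $i<N$, let $\Gamma\triangleq1+1/(\Omega_i\tau_{i+1})$. The definitions give
$$\frac{\Gamma\Omega_{i+1}}{\Omega_i}=\frac{\Omega_{i+1}}{\Omega_i}+\frac{R_{i+1}}{R_i}=o(1),\qquad\frac\Gamma{m_{i+1}}=\frac1{m_{i+1}}+\frac{\Omega_{i+1}}{\Omega_i}=o(1).\tag{19}$$
The window contains $O(\Gamma)$ crossings of agent $i+1$. At each of them, $n_{i+1}\omega_{i+1}$ jumps by $O(\Omega_{i+1})$ and $n_{i+1}\phi_{i+1}$ jumps by $O(1/m_{i+1})$. The assertion follows from (19).

**Step 3: Phase locking.** Let $t=s+aW$, $0\le a\le1$, lie in the same epoch as $s$. Steps 1 and 2 give
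$$W\dot\xi_i(t)=v+wa+o(1),\qquad\xi_i(t)=\xi_i(s)+va+\tfrac12wa^2+o(1).\tag{20}$$
By (10), $v=O(m_i)$, and by (6) consecutive window lengths have ratio $1+o(1/m_i)$. The values in (14) for the next window of the epoch therefore satisfy
$$v^+=v+w+o(1),\qquad\sigma^+=\sigma+v+w+o(1).$$

If $|v+[\sigma]|>3$, then $|v|>2$ and $w=-3\operatorname{sgn}(v)$. Hence $|v^+|\le|v|-\frac12$.

Otherwise, $v+w=-[\sigma]$, so
$$v^+=-[\sigma]+o(1),\qquad[\sigma^+]=o(1).$$
The second alternative then holds in all later windows of the epoch. After two such windows, $v$, $[\sigma]$, and $w$ are $o(1)$. These errors do not accumulate, because the bound on $[\sigma^+]$ does not depend on the preceding state.

Consequently, starting from a value $v_0$, the agent becomes *locked* within $O(1+|v_0|)$ windows, in the sense that
$$[\xi_i]=o(1),\qquad\dot\xi_i=o(\Omega_i)\tag{21}$$
for the rest of the epoch. Before locking, $\dot\xi_i=O((1+|v_0|)\Omega_i)$. For $i=N$, the initial condition gives $v_0=0$, so $\dot\xi_N=O(\Omega_N)=o(1/\tau_N)$.

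**Step 4: Successive epochs.** Let $i<N$. By (6), $\Omega_i$ and $\Gamma$ are constant on an epoch up to factors $1+o(1)$. Suppose that an epoch starts with
$$|\dot\xi_i|\le\Omega_i+5/\tau_{i+1}.\tag{22}$$
This holds at $t=0$, where $|\dot\xi_i|=|m_{i+1}-n_{i+1}|/\tau_{i+1}\le1/\tau_{i+1}$.

By (17) and Step 2, the first window of agent $i$ that starts in the epoch has $v_0=O(\Gamma)$. Locking therefore takes time $O(\Gamma/\Omega_i)$. By (19), this is $o(1/\Omega_{i+1})$, a vanishing fraction of the epoch.

Over the epoch, $m_{i+1}$ changes by $o(1)$ by (6). Hence $n_{i+1}$ changes by at most $2$ when the next epoch starts. Since $\omega_{i+1}\le(2+o(1))/\tau_{i+1}$, (21) implies (22) for the next epoch. Thus (22) holds for every epoch, and at all times
$$\dot\xi_i=O(\Gamma\Omega_i)=O(\Omega_i+1/\tau_{i+1})=o(1/\tau_i).$$

**Step 5: Kicks delivered to agent $i+1$.** Now let $s$, $t_l$, $y_l$, and $\bar y$ refer to a window of agent $i+1$. Suppose that agent $i$ is locked at $t_l$. Since $n_{i+1}$ is odd and $\phi_{i+1}(t_l)=l$, (21) and (17) give
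$$\phi_i(t_l)\equiv l+\psi_{i+1}+o(1)\pmod2,\qquad\omega_i(t_l)=(1+o(1))\,n_{i+1}\omega_{i+1}(s).$$
By (11) and (15), $y_l=\bar y+o(\tau_i^2)$. Only $o(m_{i+1})$ crossings precede locking, and each contributes $O(\tau_i^2)$ to the sum. This proves (16) for agent $i+1$. $\blacksquare$

## V. Stability Analysis

The first result removes the provisional hypothesis (10).

**Proposition 1.** *In Cases A and B, for all small $\varepsilon$, there are a disturbance $d\in C^2([0,\infty))$ and a closed-loop solution such that*
$$\|z(0)\|+\|d\|_{C^2}=O\big(\varepsilon^{\gamma^{N-2}}\big),\qquad A_i=(1+o(1))\tau_i\ \text{ on }\mathcal I\quad(3\le i\le N).$$
*In Case B, $d_3=\dots=d_N=0$.*

*Proof.* On any interval $[0,t^*]$ where (10) holds, Lemma 3 gives
$$\omega_N=(1+o(1))/\tau_N,\qquad\omega_i=n_{i+1}\omega_{i+1}+o(1/\tau_i)\quad(3\le i<N).$$
Downward induction gives $\omega_i\tau_i=1+o(1)$, and (11) then gives $A_i=(1+o(1))\tau_i$. This estimate is uniform in $t^*$, and $A_i$ is continuous. For small $\varepsilon$, neither bound in (10) can therefore be reached, and the construction continues on all of $\mathcal I$. In Case B, agent 2 completes any pending transfers after $t=1$ and makes no others.

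Regard $h$ along the constructed solution as a function of time, and set $d_i(t)\triangleq-\int_0^th_i$. Each $h_i$ is a fixed linear combination of $g$ and the components of $r$ and $e$. Hence $h\in C^1$ and $d\in C^2$.

The components that occur satisfy $r_j=O(\tau_j^2)$ and $\dot r_j=O(\tau_j)$, where $\tau_1\triangleq\tau_2$. Each $\tau_j$ that occurs decays exponentially from a value at most $\tau_N(0)=\varepsilon^{\gamma^{N-2}}$. Since $\dot e_j=-k_1e_j+r_j$ and $e_j(0)=0$, the $L^1$ and $L^\infty$ norms of $e_j$ are at most those of $r_j/k_1$. Finally, $|g|\le\tau_2^2$ and $|dg/dt|\le\tau_2$. These estimates give the bound on $d$. The bound on $z(0)$ follows from the initial conditions. $\blacksquare$

**Theorem 1.** *Consider $N\ge3$ double integrators on the directed path $\mathcal G_0$, with the target at rest and the controller (1) with arbitrary positive gains. Let $\mu=(k_2+k_3)/3$ and $a>(2/3)^{N-2}$. For every sufficiently small $\delta>0$, the following hold.*

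*(a) There are a disturbance with $\|d\|_{C^2}\le\delta$ and a solution with $\|z(0)\|\le\delta$ such that*
$$\limsup_{t\to\infty}\mathrm e^{a\mu t}\|z(t)\|=\infty,\qquad\limsup_{t\to\infty}\mathrm e^{3a\mu t}|e_N(t)|=\infty.$$

*(b) There are a disturbance with $\|d\|_{C^2}\le\delta$, acting only on agents 1 and 2, and a solution with $\|z(0)\|\le\delta$ such that*
$$\max_{0\le t\le1}\|z(t)\|\ge\delta^{a},\qquad\max_{0\le t\le1}|e_N(t)|\ge\delta^{3a}.$$

*Consequently, for any $\chi_1,\chi_2>0$, every achieved pair satisfies*
$$\alpha\le(2/3)^{N-2},\qquad\lambda\le\tfrac13(k_2+k_3)(2/3)^{N-2}.\tag{23}$$

*Proof.* Consider a solution from Proposition 1. At the crossings of agent $N$, $|p_N|=(\frac12+o(1))\tau_N$. By (11), the integral of $r_N$ over an arc between crossings has magnitude $(\frac1{12}+o(1))\tau_N^3$. Since $r_N=\dot e_N+k_1e_N$, this magnitude is at most $2+o(1)$ times the maximum of $|e_N|$ on the arc. Thus every complete arc satisfies
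$$\max\|z\|\ge\tau_N/3,\qquad\max|e_N|\ge\tau_N^3/25.\tag{24}$$
Undoing the normalization $k_4=1$ changes only constant factors.

For (a), use Case A with $\beta^{N-2}<a$, and take $\varepsilon$ small enough to meet the bounds $\delta$. Then $\tau_N$ is a constant multiple of $\exp(-\beta^{N-2}\mu t)$, and (24) gives the claim.

For (b), use Case B with $(\beta/\gamma)^{N-2}<a$. Choose $\varepsilon$ so that $\varepsilon^{\gamma^{N-2}}$ is a sufficiently small fixed multiple of $\delta$. On the last complete arc before $t=1$, $\tau_N$ is of order $\delta^{(\beta/\gamma)^{N-2}}$. The claim follows from (24) for small $\delta$.

These disturbances are admissible once $\delta\le\min\{\chi_1,\chi_2\}$. If (4) holds, then (a) gives $\lambda\le a\mu$, and (b) with $\delta\to0$ gives $\alpha\le a$. Letting $a$ decrease to $(2/3)^{N-2}$ proves (23). $\blacksquare$

The next theorem shows that the base $2/3$ is exact, and that the loss disappears for every $\kappa\in(0,\frac14]$.

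**Theorem 2.** *Consider double integrators under (1), with $k_1,k_2>\frac12$ and $k_4>\chi_1+\chi_2/k_2$. Define*
$$c_0\triangleq\min\{\tfrac12,k_1-\tfrac12,k_2-\tfrac12\},\qquad\lambda_P\triangleq k_2-\frac{\chi_2}{k_4-\chi_1},\qquad\lambda_0\triangleq\tfrac18\min\{c_0,\lambda_P\},$$
*and let $k_3\ge2(4C_0+1)/c_0$. Then, for every $N$:*

*(a) on $\mathcal G_\kappa$ with $0<\kappa\le\frac14$, the pair $(\frac12,\lambda_0)$ is achieved;*

*(b) on $\mathcal G_0$, the pair $\big(\frac12(2/3)^{N-1},\ \lambda_0(2/3)^{N-1}\big)$ is achieved.*

*Proof.* Assume that $\|z(0)\|\le1$. All derivatives below are taken a.e. For scalars $e,r,p$,
$$\begin{aligned}&p^2+k_2r^2+k_1e^2+pe-pr-er\\&\quad=\tfrac12(p+e-r)^2+\tfrac12p^2+(k_2-\tfrac12)r^2+(k_1-\tfrac12)e^2\ge c_0(e^2+r^2+p^2).\end{aligned}\tag{25}$$

**(a)** Let $x\triangleq\mathcal Hr$ and $P\triangleq\sum_i\kappa^i(k_4|x_i|-h_ix_i)$. Then $P\ge(k_4-\chi_1)\sum_i\kappa^i|x_i|$, and
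$$\dot P=\langle\mathcal Hp,k_4\varsigma-h\rangle_\kappa-k_2P-\langle\dot h,x\rangle_\kappa\le\langle\mathcal Hp,k_4\varsigma-h\rangle_\kappa-\lambda_PP.$$
Define
$$V\triangleq\tfrac12\langle p,\mathcal Hp\rangle_\kappa+\tfrac{k_3}2\big(\|\mathcal Hr\|_\kappa^2+\|\mathcal He\|_\kappa^2\big)+P,\qquad E\triangleq\|\mathcal He\|_\kappa^2+\|\mathcal Hr\|_\kappa^2+\|\mathcal Hp\|_\kappa^2.$$
The eigenvalues of $\mathcal H$ are at least $\frac14$, and $k_3\ge4$. Hence $\|\zeta\|_\kappa\le4C_0\sqrt E$ and $V-P\le k_3E/2$. Using (2) and (25) yields
$$\dot V\le-(k_3c_0-4C_0-1)E-\lambda_PP\le-8\lambda_0V.$$
For a constant $C$ depending on $N$ and $\kappa$, $\|z\|^2\le CV$ and $V(0)\le C\|z(0)\|$. This proves (a).

**(b)** Let
$$V_i\triangleq\tfrac12p_i^2+\tfrac{k_3}2(r_i^2+e_i^2)+k_4|r_i|-h_ir_i.$$
The preceding computation with $\mathcal H=1$ gives $\dot V_1\le-8\lambda_0V_1$. For $i\ge2$, it produces two additional terms,
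$$p_i\big(k_3(p_{i-1}+e_{i-1})+r_{i-1}\big)+k_4p_i\big(\operatorname{sgn}(r_i)-\varsigma_i\big).$$
The second term vanishes when $|r_i|>|r_{i-1}|$. By Young's inequality,
$$\dot V_i\le-4\lambda_0V_i+CV_{i-1}+2k_4|p_i|\mathbf 1_{\{|r_i|\le|r_{i-1}|\}}.\tag{26}$$
Here and below, constants are independent of $t$, $h$, and the solution.

Let $Z(t)\triangleq Z_0\mathrm e^{-2\lambda_0t}$, where $Z_0>0$ and $\|z(0)\|\le Z_0\le1$. It suffices to prove that $V_i\le CZ^{(2/3)^{i-1}}$ for every $i$. This holds for $i=1$.

Assume it for $i-1$. Then $V_{i-1}$ and $|r_{i-1}|$ are bounded by $Y\triangleq C'Z^{(2/3)^{i-2}}$ for some constant $C'\ge1$. By (26), $V_i$ is bounded, so $p_i$ and $\dot p_i$ are bounded. Let $\mathbf 1$ denote the indicator of $\{|r_i|\le Y\}$. Then
$$\Big|\frac d{dt}\big(p_i\operatorname{sat}_Y(r_i)\big)-p_i^2\mathbf 1\Big|\le CY.$$
(A saturation of shrinking width also appears in [8].) Integrating yields
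$$\int_t^{t+1}p_i^2\mathbf 1\,dt'\le CY(t).\tag{27}$$

This estimate is used twice. First, the Cauchy–Schwarz inequality gives $\int_t^{t+1}|p_i|\mathbf 1\,dt'\le CY(t)^{1/2}$. The function $Y$ decays at a rate of at most $2\lambda_0$, and $V_i(0)\le CZ_0$. Variation of constants in (26) therefore gives $V_i\le CY^{1/2}$. Hence $|r_i|\le CY^{1/2}$. Since $\dot e_i=-k_1e_i+r_i$ and $k_1>\lambda_0$, also $|e_i|\le CY^{1/2}$.

It follows that $V_i^{1/2}\le|p_i|+CY^{1/2}$ wherever $|r_i|\le Y$. Multiplying (26) by $\frac32V_i^{1/2}$ now gives
$$\frac d{dt}V_i^{3/2}\le-6\lambda_0V_i^{3/2}+CY+Cp_i^2\mathbf 1.$$
A second use of (27) gives $V_i^{3/2}\le CY$, which completes the induction. $\blacksquare$

## VI. Numerical Example

The simulation in [4] uses $k_2=10$ and $k_3=25$ on an undirected cycle. The table evaluates (23), rounded upward, for the same gains on a directed path. The entries are proved limits on any estimate of the form (4), not simulation results.

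| $N$ | Upper bound on $\alpha$ | Upper bound on $\lambda$ (s$^{-1}$) |
|---|---|---|
| 4 | 0.45 | 5.2 |
| 8 | 0.088 | 1.1 |
| 20 | $6.8\times10^{-4}$ | $7.9\times10^{-3}$ |
| 30 | $1.2\times10^{-5}$ | $1.4\times10^{-4}$ |

The square-root dependence on the initial error in [4] already fails for four agents, whatever the gains. Guaranteeing a rate $\lambda$ requires $k_2+k_3\ge3\lambda(3/2)^{N-2}$. Increasing the signum gain $k_4$ relaxes neither limit.

## VII. Conclusion

For disturbed double integrators on a directed path, the one-hop RISE controller remains exponentially convergent under gain conditions independent of $N$. For such fixed gains, the best worst-case rate and the best exponent of the initial error are both $\Theta((2/3)^N)$. Backward links of any weight in $(0,\frac14]$ make both quantities bounded below independently of $N$, although the constant in the estimate depends on $N$ and on the weight.

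The lower bounds concern specially constructed solutions at small amplitude, under arbitrarily small disturbances. Whether the same loss occurs without any disturbance, or for typical initial conditions, is not determined here.
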